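# Probabilistic Completeness with a Fixed Finite Input Library for Smooth Hybrid Systems with a Controllable Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that forward propagation can reach arbitrarily small goals without ever refining the input library. The systems considered are smooth hybrid systems with a controllable loop, namely, a safe periodic solution whose endpoint can be moved in every direction by changing the durations of its pieces. Initial and final states range over compact sets connected to the loop. The loop and the connections are required to stay safe under small perturbations and to have locally invertible jumps. We prove that finitely many input values, held for $h$ or $\sqrt2\,h$ units of time, suffice. For every small $h$ and almost every initial state, this library comes within $\epsilon$ of each final state using $O(\epsilon^{-(4n+9)})$ elements, where $n$ is the state dimension. The result covers, on compact sets, every smooth continuous-time system that is controllable with piecewise-constant inputs. When the jumps occur in the interior of the jump set, as in an inflated system, HyRRT with this library and a random root is probabilistically complete for all goal tolerances at once. In general, one duration is not enough and plans of polynomial length are unavoidable.

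## 1 Introduction

Planners based on forward propagation build a motion plan from a library of inputs. Their guarantees take two forms.

- Probabilistic completeness of RRT [3], as proved in [4], and of HyRRT, its extension to hybrid systems [1], [2], uses a continuum of input values and durations.
- Resolution completeness uses finite libraries, which are refined as the required accuracy grows; see [5]–[8] and, for a recent finite-sample analysis, [9].

Implementations often do neither. For instance, the long version of [1], contained in its arXiv source, builds its libraries from finitely many values and one duration. The results above give no guarantee for such a library once the goal is smaller than its resolution. This leads to the question of whether one finite library can serve every goal tolerance.

Positive answers are known when the dynamics has special structure. If every motion can be run backward, a forward step of length $h$ and a backward step of length $\sqrt2h$ approximate every duration, by Kronecker's theorem. Dense reachable sets with finitely many inputs have been studied for linear systems [10] and for driftless nonholonomic systems [11]. They also arise in semisimple Lie groups [12], and for maps that generate local contractions with overlapping images [13]. A general system with drift has none of these features. Its durations can be added but not subtracted, and its motions may contract, expand, or shear the state space.

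This paper gives a positive answer without such structure. We assume smooth data, a controllable loop, and compact sets of initial and final states connected to that loop, all through robustly safe motions with locally invertible jumps. Then finitely many input values and two short durations reach a dense set of final states from almost every initial state, with plans of length polynomial in the inverse tolerance. If the jumps occur in the interior of the jump set, it follows that HyRRT is probabilistically complete with this library. The library has to resolve the passages between obstacles, but it does not have to resolve the goal. We know of no earlier result of this generality, even for systems without jumps.

The proof constructs a Markov chain that uses only the library and has an exactly invariant smooth density. Recurrence then substitutes for reversal of time, an idea used by Lobry [14] for volume-preserving vector fields. Here no invariant measure is given, and constructing one is the main step. We sample a continuum of motions on a lattice and cancel the sampling error with a formula of Meisters [15]. Real-valued flows on the graph of a finite family of maps also appear in circle squaring [16], and our convergence estimate is of weak Poincaré type [17].

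Section 2 fixes notation, and Section 3 states the problem and two applications. Section 4 describes the library and recalls HyRRT. Section 5 proves the main results. Section 6 returns to the applications and shows limits on possible improvements.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\mathbb N$ for the nonnegative integers, $\mathbb B$ for the closed unit ball, and $\mathbf e_i$ for the $i$-th coordinate vector. *Smooth* means $C^\infty$, and *almost every* refers to Lebesgue measure. The smooth functions with compact support in $O$ form the space $C_c^\infty(O)$. The $C^\ell$ norm is $\|\cdot\|_\ell$. A quantity is $O(h^\infty)$ if it is $O(h^M)$ for every $M$ as $h\to0$.

For a diffeomorphism $G$ between open sets, $G_*p:=(p\circ G^{-1})\,|\det \partial G^{-1}|$ is the image of the density $p$, extended by zero. Thus $\int\varphi\,G_*p=\int(\varphi\circ G)\,p$.

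### 2.2 Preliminaries

Following [19], consider the hybrid system

$$
\mathcal H:\quad \dot x=f(x,u)\quad (x,u)\in C,\qquad\qquad x^+=g(x,u)\quad (x,u)\in D \tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Throughout, $f$ and $g$ are smooth. The projections of $C$ and $D$ onto $\mathbb R^n$ are $C'$ and $D'$. Solution pairs, their concatenation, and the $\delta$-inflation of $\mathcal H$ are as in [1]. Inflation enlarges $C$ and $D$ by $\delta$ and keeps $f$ and $g$.

A solution pair is *safe* if it avoids a given set $X_u\subset\mathbb R^n\times\mathbb R^m$. Let $W_C,W_D\subset\mathbb R^m$ be the input values available during flows and at jumps. These sets may be finite or infinite. For input values $w$ and $v$, put

$$
C_w:=\operatorname{int}\{x:(x,w)\in C\setminus X_u\},\qquad
D_v:=\operatorname{int}\{x:(x,v)\in D\setminus X_u,\ (g(x,v),v)\notin X_u\}.
$$

**Definition 1.** (Leg) A *leg* from $x$ is a solution pair of one of the following kinds.

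1) A *flow leg* applies a constant input $w\in W_C$ for a duration $t>0$ and stays in $C_w$.

2) A *jump leg* jumps once with input $v\in W_D$, where $x\in D_v$ and $\partial_xg(x,v)$ is invertible.

3) An *impact leg* of duration $t$ starts in $C_w$, flows with $w\in W_C$ for a time $\tau\in(0,t)$, jumps with $v\in W_D$, and flows with $w$ for the time $t-\tau$. It has to satisfy three conditions:
   - Near the jump point, $\{z:(z,v)\in D\}$ is a smooth hypersurface transversal to $f(\cdot,w)$. Hence $\tau$ extends smoothly to nearby initial states.
   - The resulting motion is a safe solution pair for all nearby initial states and durations.
   - The derivative of its final state with respect to its initial state is invertible.

Jump legs describe jump sets with interior, such as inflated ones. Impact legs describe guards that are not inflated. The final state $\Phi(x,t)$ of a flow or impact leg is smooth and satisfies

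$$
\partial_t\Phi=f(\Phi,w). \tag{2}
$$

**Definition 2.** (Route) A *route* is a concatenation of finitely many legs. Let $t\in\mathbb R^r_{>0}$ collect the durations of its flow and impact legs. With the kinds of the legs and their inputs fixed, its final state is denoted $\Psi(x,t)$. We call $\Psi$ the *endpoint map*.

Every $(x',t')$ near $(x,t)$ again gives a route. The map $\Psi$ is smooth there, and $\partial_x\Psi$ is invertible.

## 3 Problem Statement and Applications

We study the following problem.

**Problem 1.** Given $\mathcal H$, $X_u$, and compact sets $X_0,Y\subset\mathbb R^n$, find one finite input library with the following property. For almost every $x_0\in X_0$, every $y\in Y$, and every $\epsilon>0$, some safe solution pair built from the library goes from $x_0$ to $X_f=y+\epsilon\mathbb B$.

The library is chosen before $y$ and $\epsilon$. An exceptional null set of initial states does not affect HyRRT when its roots are sampled from a density on $X_0$. Both applications below are taken from [1], [2].

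**Example 1.** (Actuated bouncing ball) With $\gamma>0$ and $\lambda\in(0,1)$, let $f(x,u)=(x_2,-\gamma)$ and $g(x,u)=(x_1,-\lambda x_2+u)$. The flow set is $\{x_1\ge0\}$, the jump set is $\{x_1=0,\ x_2\le0,\ u\ge0\}$, and $X_u=\{u\ge5\}$. The ball cannot reverse its flow, and it can return to a state only by jumping.

**Example 2.** (Walking robot) After feedback linearization, the angles $\theta\in\mathbb R^3$ obey $\ddot\theta=a$ while the planted leg angle $\theta_p$ is below the step angle $\phi_s$. In the instance of [1], $X_u$ consists of $D$ and of the accelerations outside a box.

## 4 HyRRT with a Finite Input Library

### 4.1 Input Library

Fix $\alpha>0$. Given finite sets $U_C^s\subset W_C$ and $U_D^s\subset W_D$ and a step $h>0$, the library $\mathcal U_h$ consists of

- the constant signals with value in $U_C^s$ and duration $h$ or $\alpha h$, and
- the jump inputs in $U_D^s$.

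**Definition 3.** (Library route and library map) A *library route* is a route with inputs in $U_C^s$ and $U_D^s$ whose durations lie in $\{h(p+\alpha q):p,q\in\mathbb N\}$. Its *size* is the number of library elements that it uses, counted with repetition. A *library map* is a diffeomorphism between open sets of the form $\Psi(\cdot,t)$, where the underlying routes are library routes.

In an impact leg, the jump occurs when the guard is met and the current signal continues afterward.

### 4.2 HyRRT Algorithm

HyRRT [1] starts with finitely many roots in $X_0$ and repeats the following steps.

**Step 1:** Choose the flow regime with probability $p_n\in(0,1)$, and the jump regime otherwise.

**Step 2:** Draw $x_{rand}$ from $\overline{C'}$ in the flow regime, or from $D'$ in the jump regime.

**Step 3:** Select a vertex nearest to $x_{rand}$ among those in a given set $X_c\supset\overline{C'}$, or $X_d\supset D'$, respectively.

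**Step 4:** Apply a random library element from that vertex. Signals are allowed on $\overline{C'}$ and jump inputs are allowed on $D'$. If the resulting solution pair is safe, add it and its final state to the tree.

A motion plan is found when a vertex lies in $X_f$. HyRRT has no edge that flows through a jump, so the statements about HyRRT below exclude impact legs.

## 5 Probabilistic Completeness Analysis

Section 5.1 gives the assumptions and three preliminary lemmas. Section 5.2 constructs the invariant density. Section 5.3 proves the main results.

### 5.1 Preliminaries about Probabilistic Completeness

**Definition 4.** (Controllable loop) A *controllable loop* at $x^*$ is a route from $x^*$ to $x^*$, with durations $t^*$, such that $\partial_t\Psi(x^*,t^*)$ has rank $n$.

For systems without jumps, this is normal self-reachability in the sense of [18]. The first assumption concerns the planning problem.

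**Assumption 1.** There is a controllable loop at some state $x^*$. Each point of $X_0$ has a route to $x^*$, and $x^*$ has a route to each point of $Y$.

The second concerns the ratio of the two durations.

**Assumption 2.** There are $c>0$ and an integer $\nu\ge1$ such that $|q\alpha-p|\ge c\,q^{-\nu}$ for all integers $p$ and $q\ge1$.

This holds for almost every $\alpha$, and for $\alpha=\sqrt2$ with $\nu=1$. We set

$$
\ell:=\nu+3,\qquad \kappa:=4n+2\ell+1 .
$$

The last assumption is used only in statements about HyRRT.

**Assumption 3.** The states in Step 2 are drawn independently from fixed distributions that give positive probability to every open ball in $C'$ and in $D'$, respectively. In Step 4, conditionally on everything before it, each allowed element is chosen with probability at least a fixed positive constant.

For finite input sets, the next lemma shows that the rank condition amounts to controllability on a set of positive volume.

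**Lemma 1.** *Let $R$ be the set of states that have routes both to and from $x^*$. If there is a controllable loop at $x^*$, then $R$ contains a neighborhood of $x^*$. Conversely, if $W_C$ and $W_D$ are countable and $R$ is not a null set, then there is a controllable loop at $x^*$.*

*Proof.* Given a controllable loop, the implicit function theorem solves both $\Psi(x,t)=x^*$ and $\Psi(x^*,t)=x$ for $t$ when $x$ is near $x^*$.

For the converse, fix a sequence of kinds of legs and inputs. The corresponding routes from $x^*$, recorded by their durations and impact times, form a smooth submanifold of a Euclidean space. The durations are local coordinates on it. There are countably many such sequences. By Sard's theorem, some point of $R$ is therefore reached by a route whose endpoint map has rank $n$ in the durations. Append a route back to $x^*$. Its derivative in the initial state is invertible, so the rank is preserved. ∎

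The following lemma provides steering at a fixed, coarse accuracy.

**Lemma 2.** *Let $K$ and $K'$ be compact. Suppose that each point of $K$ has a route to $x^*$ and that $x^*$ has a route to each point of $K'$. Let $O$ be an open neighborhood of $x^*$. There are finite input sets and finite open covers $(V_i)$ of $K$ and $(V_i')$ of $K'$ such that, for all small $h$, there exist*

- *library maps $I_i$ from $V_i$ into $O$, called entry maps, and*
- *library maps $J_i$ from open subsets of $O$ onto $V_i'$, called exit maps.*

*The operators $(I_i)_*$ on $C_c^\infty(V_i)$ and $(J_i^{-1})_*$ on $C_c^\infty(V_i')$ are bounded in $\|\cdot\|_\ell$, uniformly in $h$.*

*Proof.* Take a route from $x\in K$ to $x^*$ with durations $t$. The map $(x',t')\mapsto(\Psi(x',t'),t')$ is a diffeomorphism near $(x,t)$. Choose a product neighborhood $V\times N$, with compact closure in its domain, on which $\Psi$ takes values in $O$. For small $h$, the set $N$ contains some $t'\in h\mathbb Z^r$. Take $I=\Psi(\cdot,t')$ on $V$. Compactness bounds the derivatives of $I$ and $I^{-1}$ uniformly in $t'$.

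For $y\in K'$, take a route from $x^*$ to $y$ and apply the same argument to the inverse diffeomorphism near $(y,t)$. Finally, pass to finite subcovers. The finitely many routes that remain use finitely many input values. ∎

The next lemma reduces completeness of HyRRT to a question about the library. Its proof is the usual argument with a chain of balls; compare [1], [4].

**Lemma 3.** *Suppose Assumption 3 holds, and that a library route without impact legs goes from a root to $\operatorname{int}X_f$. Then there are $a,b>0$ such that HyRRT fails to find a motion plan in $k$ iterations with probability at most $ae^{-bk}$.*

*Proof.* Split the route into library elements, with consecutive states $x_0,\dots,x_M$. Choose $r_M>0$ with $x_M+r_M\mathbb B\subset X_f$. Going backward, choose $r_i>0$ so that element $i+1$ gives a leg from every point of $x_i+3r_i\mathbb B$, and so that this leg ends in $x_{i+1}+r_{i+1}\mathbb B$.

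Suppose the tree has a vertex in $x_i+r_i\mathbb B$. If Step 1 chooses the regime of element $i+1$ and $x_{rand}\in x_i+r_i\mathbb B$, then Step 3 selects a vertex in $x_i+3r_i\mathbb B$. Choosing element $i+1$ then adds a vertex in the next ball.

The conditional probability of these choices is at least some $p>0$, uniformly in $i$. With $Z$ binomial with parameters $k$ and $p$, the failure probability is at most

$$\Pr(Z<M)\le2^M\,\mathbb E[2^{-Z}]=2^M(1-p/2)^k. \qquad ∎$$

### 5.2 An Invariant Density for the Library

In this section, Assumptions 1 and 2 hold and $\Psi$ is the endpoint map of the controllable loop. Label its durations so that $\partial\Psi/\partial(t_1,\dots,t_n)$ is invertible at $(x^*,t^*)$. Fix a small neighborhood $N$ of $(x^*,t^*)$ on which both

$$
\Xi(x,t):=(\Psi(x,t),t),\qquad \Theta(x,t):=(x,\Psi(x,t),t_{n+1},\dots,t_r)
$$

are diffeomorphisms onto their images.

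Let $t^h$ be a point of $h\mathbb Z^r$ nearest to $t^*$. Define

$$
P_0:=\Psi(\cdot,t^h),\qquad P_{i,s}:=\Psi(\cdot,t^h+sh\,\mathbf e_i)\quad(1\le i\le n,\ s\in\{1,\alpha\}).
$$

For small $h$, these are library maps.

The following formula is due to Meisters [15]. We include a proof that gives the order of the distributions. Here $\delta_s$ is the unit mass at $s\in\mathbb R$.

**Lemma 4.** *There are real distributions $A_1$ and $A_\alpha$ on $\mathbb R$, with compact support and order at most $\ell$, such that*

$$
\delta_0'=(\delta_1-\delta_0)*A_1+(\delta_\alpha-\delta_0)*A_\alpha. \tag{3}
$$

*Proof.* Let $B$ be the $1$-periodic distribution with Fourier coefficients $B_0=0$ and

$$B_q=\frac{2\pi \mathrm i q}{e^{-2\pi \mathrm i q\alpha}-1}\qquad(q\ne0).$$

Assumption 2 gives $B_q=O(|q|^{\nu+1})$, so $B$ has order at most $\nu+3$. It is real, and $(\delta_\alpha-\delta_0)*B$ is the periodization of $\delta_0'$.

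Choose $\chi\in C_c^\infty(\mathbb R)$ whose integer translates sum to one, and put $A_\alpha:=\chi B$. Then $S:=\delta_0'-(\delta_\alpha-\delta_0)*A_\alpha$ has compact support and zero periodization. Hence the locally finite sum $A_1:=-\sum_{j\ge0}\delta_j*S$ has compact support. It satisfies $(\delta_1-\delta_0)*A_1=S$. ∎

Next we use (3) to write any smooth function of zero mean near $x^*$ in terms of these $2n+1$ maps.

**Lemma 5.** *For every sufficiently small neighborhood $O_1$ of $x^*$, there are an open cube $O\subset O_1$ centered at $x^*$ and $c>0$ with the following property. For all small $h$, every $e\in C_c^\infty(O)$ with $\int e=0$ can be written as*

$$
e=\sum_{i,s}\big((P_{i,s})_*\psi_{i,s}-(P_0)_*\psi_{i,s}\big), \tag{4}
$$

*where $\psi_{i,s}\in C_c^\infty(O_1)$ and $\|\psi_{i,s}\|_0\le c\,h^{-1}\|e\|_\ell$.*

*Proof.* Define vector fields $Z_i(y,t):=(\partial_{t_i}\Psi)(\Xi^{-1}(y,t))$. Let $w$ be the input of the leg with duration $t_i$, and let $\Gamma$ be the composition of the later legs. By (2),

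$$Z_i(\cdot,t)=\big(\partial\Gamma\cdot f(\cdot,w)\big)\circ\Gamma^{-1}.$$

This does not depend on $t_i$. Therefore $\sigma\mapsto\Psi(x,t+\sigma\mathbf e_i)$ is an integral curve of $Z_i(\cdot,t)$. Writing $Z_i$ for $Z_i(\cdot,t^h)$, we get

$$
P_{i,s}=\exp(shZ_i)\circ P_0 . \tag{5}
$$

Choose a closed cube $O_2\subset O_1$ centered at $x^*$ such that, for all $t$ near $t^*$, the fields $Z_1,\dots,Z_n$ are independent on $O_2$ and $\Psi(\cdot,t)^{-1}$ maps $O_2$ into $O_1$. Let $O$ be a strictly smaller concentric open cube.

We first write $e$ as a divergence. For each $j$, take a smooth probability density $\vartheta_j$ with compact support in the $j$-th side of $O$. Put $e_0:=e$ and

$$e_j:=\vartheta_1(y_1)\cdots\vartheta_j(y_j)\int e\,dy_1\cdots dy_j .$$

Then $e_n=0$, and $e_{j-1}-e_j$ has zero integral in $y_j$. Integrating it in $y_j$ gives the $j$-th component of a vector field with compact support in $O$ and divergence $e$. Expanding this field in the frame $(Z_i)$ yields

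$$
e=\sum_{i=1}^n\operatorname{div}(a_iZ_i),\qquad a_i\in C_c^\infty(O),\qquad \|a_i\|_\ell\le c\|e\|_\ell ,
$$

with $c$ independent of $h$.

Fix $i$ and put $T_\sigma:=\exp(\sigma hZ_i)_*$. For $\sigma$ in any fixed bounded interval and $h$ small, $T_\sigma a_i$ is supported in $O_2$. Its first $\ell$ derivatives in $\sigma$ are bounded by a constant times $\|a_i\|_\ell$. Pairing in the variable $\sigma$, define

$$
b_{i,s}(y):=\langle A_s,\,(T_\sigma a_i)(y)\rangle,\qquad s\in\{1,\alpha\}.
$$

These functions are smooth, are supported in $O_2$, and satisfy $\|b_{i,s}\|_0\le c\|e\|_\ell$.

We have $T_{s+\sigma}=T_sT_\sigma$ and $\partial_\sigma T_\sigma a_i|_{\sigma=0}=-h\operatorname{div}(a_iZ_i)$. Pairing (3) with $T_\sigma a_i$ therefore gives

$$
h\operatorname{div}(a_iZ_i)=\sum_{s\in\{1,\alpha\}}(T_sb_{i,s}-b_{i,s}).
$$

Set $\psi_{i,s}:=h^{-1}(P_0^{-1})_*b_{i,s}$. Then (5) gives (4). ∎

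**Definition 5.** (Transport and circulation) A *transport* is a finite family of library maps $G_j$ with weights $p_j\in C_c^\infty(\operatorname{dom}G_j)$, $p_j\ge0$. Its *imbalance* is $\sum_j\big((G_j)_*p_j-p_j\big)$. A *circulation* is a transport with zero imbalance. For a bounded Borel function $\varphi$, its *energy* is

$$
\mathcal E(\varphi):=\sum_j\int p_j\,(\varphi\circ G_j-\varphi)^2 .
$$

Every imbalance has zero integral. The weights in (4) have both signs, whereas a transport needs nonnegative weights because motions cannot be reversed. The next result overcomes this difficulty.

**Proposition 1.** *There are finite input sets and an open cube $O$ centered at $x^*$ such that the following holds for every small $h$. There is a circulation with $\pi:=\sum_jp_j>0$ on $O$, and a constant $c_h$, such that*

$$
\Big|\int\varphi\,e\Big|\le c_h\|e\|_\ell\,\mathcal E(\varphi)^{1/2} \tag{6}
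$$

*for all bounded Borel $\varphi$ and all $e\in C_c^\infty(O)$ with $\int e=0$.*

*Proof.* **Step 1: Balance with a continuum of durations.** By Lemma 1, there is a closed ball $Q\subset R$ centered at $x^*$. Choose a smooth probability density $\beta$, supported in $\operatorname{int}Q$ and positive at $x^*$. Choose another, $\tilde\beta$, positive at $(t^*_{n+1},\dots,t^*_r)$; omit it if $r=n$. Take their supports so small that

$$\operatorname{supp}\beta\times\operatorname{supp}\beta\times\operatorname{supp}\tilde\beta\subset\Theta(N).$$

Define $F\in C_c^\infty(N)$ by

$$
F(x,t):=\beta(x)\,\beta(\Psi(x,t))\,\tilde\beta(t_{n+1},\dots,t_r)\,|\det\partial\Theta(x,t)| .
$$

Under the density $F$, both $x$ and $\Psi(x,t)$ have density $\beta$. Thus the smooth, compactly supported function

$$
E(\cdot,t):=\Psi(\cdot,t)_*F(\cdot,t)-F(\cdot,t)
$$

satisfies $\int E(y,t)\,dt=0$ for every $y$.

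Since $F(x^*,t^*)>0$, there are $c_0>0$ and a small neighborhood $O_1$ of $x^*$ such that $F(\cdot,t)\ge c_0$ on $O_1$ for all $t$ near $t^*$. Let $O$ be the cube from Lemma 5. None of these choices depends on $h$.

**Step 2: Sample the durations.** Let $\Lambda_h$ be the union of $h\mathbb Z^r$ and its $n$ translates by $\alpha h\,\mathbf e_i$, $1\le i\le n$. For each $t\in\Lambda_h$ with $F(\cdot,t)\not\equiv0$, give $\Psi(\cdot,t)$ the weight $h^rF(\cdot,t)$. For small $h$ this is a transport. The maps $P_0$ and $P_{i,s}$ have weight at least $c_0h^r$ on $O_1$.

The imbalance is $e_h=h^r\sum_{t\in\Lambda_h}E(\cdot,t)$, which is supported in $\operatorname{supp}\beta$. Let $\widehat E$ be the Fourier transform of $E$ in $t$. For any shift $\zeta$, Poisson summation gives

$$
h^r\sum_{t\in\zeta+h\mathbb Z^r}E(y,t)=\sum_{q\in\mathbb Z^r}\widehat E(y,q/h)\,e^{2\pi\mathrm i\,q\cdot\zeta/h}.
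$$

The term $q=0$ vanishes by Step 1. For every $M$, the other terms and their $y$-derivatives are $O(h^M|q|^{-M})$. Hence $\|e_h\|_\ell=O(h^\infty)$.

**Step 3: Move the imbalance into $O$.** Fix $\chi\in C_c^\infty(\operatorname{int}Q)$ with $\chi\ge0$ and $\chi=1$ on $\operatorname{supp}\beta$. Put

$$e^-:=\|e_h\|_0\,\chi,\qquad e^+:=e_h+e^-.$$

Both are smooth and nonnegative, and both have $C^\ell$ norm $O(h^\infty)$.

Apply Lemma 2 with $K=K'=Q$ and the cube $O$. Fix smooth partitions of unity $(\eta_i)$ and $(\eta_i')$ on $Q$, with compact supports in the sets of the two covers. Add to the transport

- each $I_i$, with weight $\eta_ie^+$, and
- each $J_i$, with weight $(J_i^{-1})_*(\eta_i'e^-)$.

These weights are nonnegative. Since $e_h-e^++e^-=0$, the new imbalance is

$$
\tilde e_h=\sum_i(I_i)_*(\eta_ie^+)-\sum_i(J_i^{-1})_*(\eta_i'e^-).
$$

It belongs to $C_c^\infty(O)$, has zero integral, and satisfies $\|\tilde e_h\|_\ell=O(h^\infty)$.

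**Step 4: Cancel the imbalance.** Apply Lemma 5 to $\tilde e_h$. Subtract each $\psi_{i,s}$ from the weight of $P_{i,s}$ and add it to the weight of $P_0$. By (4), the imbalance becomes zero.

These changes are supported in $O_1$ and are $O(h^\infty)$. For small $h$, the weights of $P_0$ and $P_{i,s}$ therefore remain at least $c_0h^r/2$ on $O_1$. All weights are nonnegative, so we have a circulation, and $\pi>0$ on $O$.

**Step 5: Prove (6).** Apply Lemma 5 to the function $e$ in (6). Then

$$
\Big|\int\varphi e\Big|=\Big|\sum_{i,s}\int\psi_{i,s}\,(\varphi\circ P_{i,s}-\varphi\circ P_0)\Big|
\le\frac{c\|e\|_\ell}{h}\sum_{i,s}\int_{O_1}\big(|\varphi\circ P_{i,s}-\varphi|+|\varphi\circ P_0-\varphi|\big).
$$

The Cauchy–Schwarz inequality and the lower bound on the weights give (6). ∎

Fix a small $h$. The circulation defines a Markov chain $\xi_0,\xi_1,\dots$ on $\{\pi>0\}$, which moves from $x$ to $G_j(x)$ with probability $p_j(x)/\pi(x)$. The identity $\sum_j(G_j)_*p_j=\pi$ holds pointwise. It shows that the chain stays in $\{\pi>0\}$ and that $\pi$ is an invariant density.

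Let $O'$ be the open cube concentric with $O$ and of half its side.

**Proposition 2.** *The chain has the following properties.*

1) *For almost every $\xi_0\in O'$, almost surely there is a finite $c$ such that, for every $\epsilon\in(0,1)$, each point of $O'$ is within $\epsilon$ of some $\xi_k$ with $k\le c\,\epsilon^{-\kappa}$.*

2) *If $S\subset O$ is a Borel set of positive measure, then from almost every $\xi_0\in O$ the chain visits $S$ almost surely.*

*Proof.* For a Borel set $S\subset O$, let $\varphi_k(x)$ be the probability that $\xi_0,\dots,\xi_k\notin S$ when $\xi_0=x$. Set $\varphi_k=0$ where $\pi=0$. Let $\Pi$ be the transition operator of the chain.

The sequence $\varphi_k$ is nonincreasing, vanishes on $S$, and satisfies $\varphi_{k+1}=\Pi\varphi_k$ outside $S$. Invariance of $\pi$ gives

$$
\mathcal E(\varphi_k)=2\int\pi\varphi_k(\varphi_k-\Pi\varphi_k)=2\int\pi\varphi_k(\varphi_k-\varphi_{k+1})\le2\int\pi(\varphi_k-\varphi_{k+1}).
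$$

Summing over $k$,

$$
\sum_{k\ge0}\mathcal E(\varphi_k)\le2\int\pi . \tag{7}
$$

By (6) and (7), the limit $\varphi_\infty$ satisfies $\int\varphi_\infty e=0$ for every $e\in C_c^\infty(O)$ of zero integral. So $\varphi_\infty$ is constant almost everywhere on $O$. If $S$ has positive measure, that constant is zero. This proves 2).

For 1), fix a probability density $\beta_0\in C_c^\infty(O)$ that is positive on $O'$, and draw $\xi_0$ from it. Let $S$ be a ball of small radius $\epsilon$ centered in $O'$. It supports a smooth probability density $\beta_S$ with $\|\beta_S\|_\ell=O(\epsilon^{-n-\ell})$.

By (7), for each $M\ge1$ there is $k<M$ with $\mathcal E(\varphi_k)=O(1/M)$. Since $\varphi_M\le\varphi_k$ and $\varphi_k\beta_S=0$, inequality (6) yields

$$
\Pr(\xi_0,\dots,\xi_M\notin S)\le\int\varphi_k(\beta_0-\beta_S)=O\big(\epsilon^{-n-\ell}M^{-1/2}\big).
$$

Take $\epsilon=2^{-l}$ and $M=\epsilon^{-\kappa}$, and center the balls at an $\epsilon$-net of $O'$ with $O(\epsilon^{-n})$ points. The probability of missing one of them is $O(\epsilon^{-2n-\ell+\kappa/2})=O(2^{-l/2})$.

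By the Borel–Cantelli lemma, almost surely the states $\xi_0,\dots,\xi_{2^{l\kappa}}$ come within $2^{1-l}$ of each point of $O'$ for all large $l$. Fubini's theorem gives 1). ∎

### 5.3 Main Results

We can now solve Problem 1.

**Theorem 1.** *Let $f$ and $g$ be smooth, let $X_0$ and $Y$ be compact, and suppose Assumptions 1 and 2 hold. There are finite sets $U_C^s\subset W_C$ and $U_D^s\subset W_D$ and $h_0>0$ such that, for every $h\in(0,h_0)$, the library $\mathcal U_h$ has the following properties.*

1) *For almost every $x_0\in X_0$, there is a finite $c$ such that, for all $y\in Y$ and $\epsilon\in(0,1)$, a library route of size at most $c\,\epsilon^{-\kappa}$ goes from $x_0$ to $y+\epsilon\mathbb B$. Moreover, a randomized procedure that depends on the model, but not on $y$ or $\epsilon$, almost surely builds a tree whose first $O(\epsilon^{-\kappa})$ library elements contain such routes for all $y\in Y$.*

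2) *Let $\rho$ and $\sigma$ be probability densities on $X_0$ and $Y$. A library route can be chosen at random, depending on its initial state, so that an initial state with density $\rho$ is carried to a final state with density exactly $\sigma$.*

3) *For every $x_0\in X_0$ and almost every $(h_1,\dots,h_n)\in(0,h)^n$, the conclusion of 1) holds at $x_0$ once the durations $h_1,\dots,h_n$ are added to the library.*

*If Assumption 1 holds without impact legs, then none of these routes needs an impact leg.*

*Proof.* Take the circulation of Proposition 1. Choose an open neighborhood $O''\subset O'$ of $x^*$ such that $(x,t)\in N$ and $\Psi(x,t)\in O'$ for all $x\in O''$ and $t$ near $t^*$. Apply Lemma 2 to $X_0$, $Y$, and $O''$, obtaining entry maps $I_i$ and exit maps $J_i$.

Let $U_C^s$ and $U_D^s$ collect the input values used here and in Proposition 1. They are finite and independent of $h$. If Assumption 1 holds without impact legs, every route used so far can be chosen without them.

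*Item 1).* The procedure applies an entry map to $x_0$ and then runs the chain. At each state of the chain, it adds one branch for each exit map defined there. Since finitely many library maps are involved, each step uses a bounded number of library elements.

Entry maps are diffeomorphisms. Hence, for almost every $x_0$, the chain starts at a point where item 1) of Proposition 2 holds.

Cover $Y$ by compact sets $Y_i\subset V_i'$. There are $\eta>0$ and $L\ge1$ such that $J_i$ is defined and $L$-Lipschitz on $z+\eta\mathbb B$ for every $z\in J_i^{-1}(Y_i)$. Given $y\in Y_i$, the chain comes within $\min\{\eta,\epsilon/L\}$ of $J_i^{-1}(y)$ in $O(\epsilon^{-\kappa})$ steps, uniformly in $y$. The corresponding branch ends in $y+\epsilon\mathbb B$.

*Item 2).* We use a standard exhaustion argument. List as $L_1,L_2,\dots$ all compositions of an entry map, finitely many maps of the circulation, and an exit map. Start from Borel versions $\rho_0=\rho$ and $\sigma_0=\sigma$, and define

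$$
q_k:=\min\{\rho_{k-1},(L_k^{-1})_*\sigma_{k-1}\},\qquad \rho_k:=\rho_{k-1}-q_k,\qquad \sigma_k:=\sigma_{k-1}-(L_k)_*q_k,
$$

with $q_k=0$ outside the domain of $L_k$.

The sequences $\rho_k$ and $\sigma_k$ decrease to nonnegative limits $\rho_\infty$ and $\sigma_\infty$ with equal integrals. By the choice of $q_k$, no $L_k$ maps a point of $\{\rho_\infty>0\}$ into $\{\sigma_\infty>0\}$.

Suppose the common integral were positive. Then some $J_i^{-1}(\{\sigma_\infty>0\})$ would have positive measure. By item 2) of Proposition 2, almost every point of $X_0$ would be mapped into $\{\sigma_\infty>0\}$ by some $L_k$, a contradiction.

Thus $\sum_kq_k=\rho$ and $\sum_k(L_k)_*q_k=\sigma$ almost everywhere. At $x$, choose $L_k$ with probability $q_k(x)/\rho(x)$.

*Item 3).* Let $z\in O''$ be the image of $x_0$ under an entry map. For $h_0$ small enough, uniformly in $z$, the map

$$
(h_1,\dots,h_n)\mapsto\Psi\Big(z,\ t^h+\sum_{i=1}^nh_i\mathbf e_i\Big)
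$$

is a diffeomorphism from $(0,h)^n$ onto an open subset of $O'$. Its value is reached by a route of the enlarged library. For almost every $(h_1,\dots,h_n)$, item 1) of Proposition 2 holds at that value. Continue as in the proof of item 1). ∎

For $\alpha=\sqrt2$, the exponent is $\kappa=4n+9$. If $W_C$ and $W_D$ are finite, one can take $U_C^s=W_C$ and $U_D^s=W_D$.

**Theorem 2.** *Let $f$ and $g$ be smooth and let $X_0$ and $Y$ be compact. Suppose Assumptions 1–3 hold, with no impact legs in Assumption 1. Run HyRRT with a library $\mathcal U_h$ from Theorem 1 and with a root drawn from a probability density on $X_0$.*

*For almost every value of that root, and every set $X_f$ whose interior meets $Y$, there are $a,b>0$ such that the conditional probability of finding no motion plan in $k$ iterations is at most $ae^{-bk}$. In particular, for each such $X_f$ the unconditional failure probability tends to zero.*

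*Proof.* For a root satisfying item 1) of Theorem 1, a library route without impact legs reaches $\operatorname{int}X_f$. Lemma 3 gives the conditional bound. Dominated convergence gives the last statement. ∎

For systems without jumps, controllability alone is enough.

**Corollary 1.** *Let $f$ be smooth and $\Omega\subset\mathbb R^n$ be open. Suppose every point of $\Omega$ can be steered to every other, inside $\Omega$, by a piecewise-constant input with values in $W_C$. Take $C=\Omega\times W_C$ and $D=X_u=\emptyset$. Then Assumption 1 holds for all compact $X_0,Y\subset\Omega$.*

*Proof.* Only the loop needs an argument. For countable $W_C$, apply Lemma 1. In general, we use the following theorem of Sussmann [18]. If a family of smooth vector fields on a connected $n$-manifold is controllable, then each point is reached from each point by a composition of forward flows whose derivative in the durations has rank $n$. Taking the two points equal gives a controllable loop. ∎

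**Remark 1.** The threshold $h_0$ depends on the system, the obstacles, $X_0$, $Y$, and $\alpha$, and the proof gives no explicit value. The constants $a$ and $b$ depend on the root and the goal. The polynomial bound on search effort is proved for the procedure in Theorem 1, not for HyRRT. All statements assume exact arithmetic.

## 6 Examples and Limits of Finite Libraries

**Example 3.** (Bouncing ball in Example 1, revisited) Consider any $\delta$-inflation, with $W_C=\{0\}$ and $W_D=\{0,1,2,3,4\}$. Let $s:=2/(1-\lambda)$ and $x^*:=(s^2/(2\gamma),0)$. Falling for the time $s/\gamma$, jumping with input $2$, and rising for the time $s/\gamma$ is a route from $x^*$ to itself.

The columns of $\partial_t\Psi$ are the images of $(-s,\lambda\gamma)$ and $(s,-\gamma)$ under one invertible matrix. These vectors have determinant $(1-\lambda)\gamma s\ne0$. The loop is therefore controllable and has no impact legs.

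For a loop without inflation, add a weak thruster, so that $\dot x_2=-\gamma+u$ with $W_C=\{0,w\}$. Take $w\in(0,\min\{\gamma,5\})$ so small that

$$\lambda\mu<1,\qquad\text{where }\ \mu:=\Big(\frac34+\frac{\gamma}{4(\gamma-w)}\Big)^{1/2}.$$

Let $s:=2/(1-\lambda\mu)$ and start at rest at the height $\mu^2s^2/(2\gamma)$. The ball falls with flow input $0$, rebounds with jump input $2$ at speed $s$, and rises until its speed is $s/2$. This is an impact leg. Its endpoint map is locally invertible because the rebound speed is a nonconstant affine function of the impact speed.

A flow leg with input $w$ returns the ball to its initial state. The two vector fields are independent at the switching point, so this loop is controllable as well.

**Example 4.** (Walking robot in Example 2, revisited) Let $W_C$ be a product of three finite sets of admissible accelerations, each containing a positive and a negative value. Consider a rest state with $\theta_p<\phi_s$.

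In a prescribed short time, each joint can be steered between any two states sufficiently near rest by a bang-bang input with finitely many switches. Doing so for the three joints together keeps $\theta_p<\phi_s$. Lemma 1 then gives a controllable loop at that rest state.

The walking robot also shows that two features of Theorem 1 cannot be removed.

**Proposition 3.** *Consider $\ddot\theta=a$ in $\mathbb R^3$, any initial state, and a library of $N$ constant signals.*

1) *If the input values are rational and the durations are integer multiples of one number, then the reachable velocities form a discrete set.*

2) *If routes of size at most $M$ come within $\epsilon$ of every point of a fixed ball in $\mathbb R^6$, then $M+1\ge c\,\epsilon^{-6/(N+2N^2)}$, where $c>0$ does not depend on $\epsilon$.*

*Proof.* Let signal $j$ have value $a_j$ and duration $d_j$. In a given route, let $k_j$ count its occurrences. Let $k_{jl}$ count the pairs consisting of an occurrence of $j$ and a later occurrence of $l$. Starting from $(\theta_0,\omega_0)$, the final state is

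$$
\omega=\omega_0+\sum_jk_jd_ja_j,\qquad
\theta=\theta_0+\sum_jk_j\big(d_j\omega_0+\tfrac12d_j^2a_j\big)+\sum_{j,l}k_{jl}\,d_jd_l\,a_j .
$$

The first formula gives 1). Routes of size at most $M$ reach at most $(M+1)^N(M^2+1)^{N^2}$ states. Covering the ball requires at least a constant times $\epsilon^{-6}$ states, which gives 2). ∎

Thus Theorem 1 is false with a single duration, and its polynomial bound cannot be replaced by a polylogarithmic one. Some recurrence is also needed. If hybrid time is bounded along all safe solutions from a root, then routes of a finite library without impact legs reach only finitely many states.

## 7 Conclusion and Future Work

For a smooth hybrid system with a controllable loop, finitely many input values and two short durations suffice for every goal tolerance. This holds on compact sets connected to the loop by routes, from almost every initial state. When no impact legs are needed, the same fixed library makes HyRRT with a random root probabilistically complete.

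Three questions are left open: whether the exceptional set of initial states is empty for small $h$, whether HyRRT itself needs only polynomially many iterations, and what remains true for loops whose jumps are not invertible.

## References

[1] N. Wang and R. G. Sanfelice, "A rapidly-exploring random trees motion planning algorithm for hybrid dynamical systems," *IEEE Conference on Decision and Control*, 2022. arXiv:2210.15082.

[2] N. Wang and R. G. Sanfelice, "Motion planning for hybrid dynamical systems: Framework, algorithm template, and a sampling-based approach," arXiv:2406.01802, 2024.

[3] S. M. LaValle and J. J. Kuffner, "Randomized kinodynamic planning," *International Journal of Robotics Research*, vol. 20, 2001.

[4] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," *IEEE Robotics and Automation Letters*, vol. 4, 2019.

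[5] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *Journal of the ACM*, vol. 40, 1993.

[6] J. Barraquand and J.-C. Latombe, "Nonholonomic multibody mobile robots: Controllability and motion planning in the presence of obstacles," *Algorithmica*, vol. 10, 1993.

[7] P. Cheng and S. M. LaValle, "Resolution complete rapidly-exploring random trees," *IEEE International Conference on Robotics and Automation*, 2002.

[8] B. Paden and E. Frazzoli, "A generalized label correcting method for optimal kinodynamic motion planning," *Algorithmic Foundations of Robotics XII*, 2020.

[9] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

[10] Y. Chitour and B. Piccoli, "Controllability for discrete systems with a finite control set," *Mathematics of Control, Signals, and Systems*, vol. 14, 2001.

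[11] A. Bicchi, A. Marigo, and B. Piccoli, "On the reachability of quantized control systems," *IEEE Transactions on Automatic Control*, vol. 47, 2002.

[12] M. Kuranishi, "On everywhere dense imbedding of free groups in Lie groups," *Nagoya Mathematical Journal*, vol. 2, 1951.

[13] A. J. Homburg and M. Nassiri, "Robust minimality of iterated function systems with two generators," *Ergodic Theory and Dynamical Systems*, vol. 34, 2014.

[14] C. Lobry, "Controllability of nonlinear systems on compact manifolds," *SIAM Journal on Control*, vol. 12, 1974.

[15] G. H. Meisters, "Translation-invariant linear forms and a formula for the Dirac measure," *Journal of Functional Analysis*, vol. 8, 1971.

[16] A. S. Marks and S. T. Unger, "Borel circle squaring," *Annals of Mathematics*, vol. 186, 2017.

[17] M. Röckner and F.-Y. Wang, "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups," *Journal of Functional Analysis*, vol. 185, 2001.

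[18] H. J. Sussmann, "Some properties of vector field systems that are not altered by small perturbations," *Journal of Differential Equations*, vol. 20, 1976.

[19] R. Goebel, R. G. Sanfelice, and A. R. Teel, "Hybrid dynamical systems," *IEEE Control Systems Magazine*, vol. 29, 2009.
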